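\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\bS}{\mathbb S}
\newcommand{\cT}{\mathcal T}
\newcommand{\ep}{\epsilon}
\newcommand{\re}{\operatorname{re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\sc A short proof of the solution of the structured inverse least-squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} Let $\bS$ be the Jordan or Lie algebra of a scalar product whose matrix is unitary and (skew-)symmetric or (skew-)Hermitian. Adhikari and Alam described all minimizers of $\|AX-B\|_F$ over $A\in\bS$, and all minimizers of least Frobenius or spectral norm. We give a short, self-contained proof of their result, with a few of its formulas corrected. One argument covers all the structures. We do not quote the Davis--Kahan--Weinberger dilation theorem, on which the original proof rests. Instead we read the required structured form of it, singular cases included, from a single completed square.}

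\medskip\noindent{\bf Keywords.} Structured matrices, inverse least-squares, Jordan and Lie algebras, norm-preserving dilation.

\medskip\noindent{\bf AMS subject classification:} 15A24, 15A60, 47A20, 65F20.

\section{Introduction}

Let $\K$ be $\R$ or $\C$, and let $\bS\subset\K^{n\times n}$ be the Jordan or Lie algebra of a scalar product of the kind specified in Section~2. The symmetric, skew-symmetric, Hermitian and Hamiltonian matrices are examples. For given $X$ and $B$, the equation $AX=B$ may have no solution in $\bS$; the solvable case is studied in \cite{AA14,MMT}. In general one asks for the best fit.

\medskip
\noindent{\sc Problem-I.} {\bf (Structured inverse least-squares problem)} Let $X,B\in\K^{n\times p}$. Compute
$$\rho^{\bS}(X,B):=\inf_{A\in\bS}\|AX-B\|_F$$
and describe the \emph{solutions}, that is, the matrices in $\bS$ attaining it. For the Frobenius and the spectral norm, compute the least norm $\sigma^{\bS}(X,B)$ of a solution and describe the \emph{optimal solutions}, which attain that norm.

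\medskip
Higham \cite{Hig} analysed the real symmetric least-squares problem by the singular value decomposition (SVD) and discussed its normal equations. Adhikari and Alam \cite[Theorems 3.2 and 3.3]{AA15} treated Problem-I in full. They minimize entry by entry, separately for three structures. For the spectral norm they invoke the dilation theorem of Davis, Kahan and Weinberger \cite{DKW}, its form for singular matrices \cite{Mei}, and an assertion, not proved there, that its parametrization respects the structure.

Most of the difficulty lies in that dilation theorem. Its existence part is due to Krein \cite{Kre} for Hermitian matrices and to Parrott \cite{Par} in general, and the parametrization was also obtained in \cite{AG,SY}. The usual proof factors the given row and column, factors the defect operator of the column into blocks, factors the remaining column through it, and matches parameters by a uniqueness argument. See \cite[Section 3]{Tse} for a concise account and \cite[Appendix]{BR} for a recent version of the proof in \cite{DKW}.

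We prove both theorems of \cite{AA15} from the SVD and basic properties of square roots and pseudo-inverses. They appear below as Theorems~\ref{all} and~\ref{opt}. A few formulas in \cite{AA15} are incorrect as printed, and Remark~\ref{errata} lists our corrections. The main simplification is the identity (\ref{key}), which holds for every value of the unknown block. It gives existence, necessity and sufficiency together, it needs no separate argument for singular matrices, and it produces a parameter that is visibly structured. For the least-squares step we use the standard orthogonality argument, carried out once for all structures.

The ingredients of (\ref{key}) are known. The matrix $J$ in it is Julia's unitary matrix \cite{Rob}, whose use in factoring block contractions is classical \cite{Tse}. Identities for $\|x\|^2-\|Tx\|^2$, with $T$ already in parametrized form, can be found in \cite[Proposition B.1]{AH}. Passing to the positivity of $\left[\begin{smallmatrix}I&-T^H\\-T&I\end{smallmatrix}\right]$ and eliminating variables is familiar from linear matrix inequalities \cite{GA}. Our contribution is to combine these ideas so that the eliminated part is an explicit square, and no block matrix has to be inverted or have its defect operator factored.

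\medskip
\noindent{\bf Notation.} The symbol $*$ is a fixed choice of the transpose $T$ or the conjugate transpose $H$, with $*=T$ if $\K=\R$. We put $\widetilde Y:=(Y^*)^H$, which is $\overline Y$ for $*=T$ and $Y$ for $*=H$. The Moore--Penrose inverse is $Y^\dagger$ and the Hadamard product is $\circ$. We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A \emph{contraction} is a matrix $Z$ with $\|Z\|_2\le1$. Square roots are Hermitian positive semidefinite, and blocks may be empty.

\section{Structured matrices}

Let $M\in\K^{n\times n}$ be unitary with $M^*=\delta M$, where $\delta=\pm1$. The Jordan algebra (upper sign) and the Lie algebra (lower sign) of the scalar product $y^*Mx$ are
$$\bS=\{A\in\K^{n\times n}: A^*M=\pm MA\}.$$
Since $(MA)^*=\delta A^*M$, we have
\begin{equation}\label{proto}
A\in\bS\iff (MA)^*=\ep MA,\qquad \ep:=\pm\delta .
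\end{equation}
From now on a square matrix $Y$ of any size is called \emph{structured} if $Y^*=\ep Y$. The four choices of $(*,\ep)$ give the symmetric, skew-symmetric, Hermitian and skew-Hermitian matrices. If $Y$ is structured, then so are $Y^H$ and every product $QYQ^*$.

For a structured $E\in\K^{r\times r}$ and any $G\in\K^{m\times r}$, put
$$\cT(W):=\mat{E&\ep G^*\\ G&W},\qquad W\in\K^{m\times m}.$$
We need all structured $W$ for which $\|\cT(W)\|_2$ obeys a given bound. We start with a classical variant of Douglas' lemma \cite{Dou}.

\begin{lemma}\label{fac}
Let $L$ and $R$ be Hermitian positive semidefinite, and let $N$ be a matrix of compatible size. Then
$$2\re(y^HNx)\le\|Lx\|^2+\|Ry\|^2\quad\mbox{for all }x,y$$
if and only if $N=RZL$ for a contraction $Z$. In that case one may take $Z=R^\dagger NL^\dagger$.
\end{lemma}

\pf The ``if'' part is the Cauchy--Schwarz inequality. Conversely, assume the inequality and put $Z:=R^\dagger NL^\dagger$. If $Lx=0$, then replacing $x$ by its real multiples gives $\re(y^HNx)=0$ for all $y$, so $Nx=0$. Likewise $Ry=0$ implies $y^HN=0$. Hence $N=RR^\dagger NL^\dagger L=RZL$. The choice $x=L^\dagger u$, $y=R^\dagger Zu$ gives $2\|Zu\|^2\le\|u\|^2+\|Zu\|^2$, so $Z$ is a contraction. \eproof

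\begin{theorem}[Structured dilation]\label{dil}
Let $E$ be structured, let $\mu\ge\left\|\left[\begin{smallmatrix}E\\G\end{smallmatrix}\right]\right\|_2$, and put
\begin{equation}\label{KR}
\Gamma:=(\mu^2I-E^HE)^{1/2},\qquad K:=G\Gamma^\dagger,\qquad W_o:=-\ep KE^HK^*.
\end{equation}
Then $K$ is a contraction, so $R:=(I-KK^H)^{1/2}$ is defined. A matrix $W$ is structured and satisfies $\|\cT(W)\|_2\le\mu$ if and only if
$$W=W_o+\mu RZR^*\quad\mbox{for a structured contraction }Z.$$
\end{theorem}

\pf If $\mu=0$, then $E$, $G$ and $K$ vanish and both conditions say $W=0$. Otherwise we divide $E$, $G$ and $W$ by $\mu$, which leaves $K$ unchanged, and so assume $\mu=1$. Then $\|Gx\|\le\|\Gamma x\|$, whence $2\re(y^HGx)\le\|\Gamma x\|^2+\|y\|^2$. By Lemma~\ref{fac}, $K$ is a contraction and $G=K\Gamma$.

Write $\Gamma=f(E^HE)$ with a real polynomial $f$. As $E$ is structured, $(E^HE)^*=EE^H$. So $\Gamma^*=f(EE^H)=(I-EE^H)^{1/2}$ and $E^H\Gamma^*=\Gamma E^H$. It follows that, with $\Phi:=\diag(I,K)$,
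$$J:=\mat{E&\ep\Gamma^*\\ \Gamma&-\ep E^H}\ \mbox{ is unitary}\qquad\mbox{and}\qquad \Phi J\Phi^*=\cT(W_o).$$
Partition $x=(x_1,x_2)$ and $y=(y_1,y_2)$ conformally. The definition of $R$ gives $\|\Phi^*x\|^2=\|x\|^2-\|R^*x_2\|^2$ and $\|\Phi^Hy\|^2=\|y\|^2-\|Ry_2\|^2$. Expanding the square on the right below, we therefore obtain, for every $W$,
\begin{equation}\label{key}
\|x\|^2+\|y\|^2-2\re\big(y^H\cT(W)x\big)=\|J\Phi^*x-\Phi^Hy\|^2+q(x_2,y_2),
\end{equation}
where
$$q(x_2,y_2):=\|R^*x_2\|^2+\|Ry_2\|^2-2\re\big(y_2^H(W-W_o)x_2\big).$$
Whatever $x_2$ and $y_2$ are, the square vanishes for suitable $x_1$ and $y_1$. Indeed, it vanishes when
$$\Gamma x_1=K^Hy_2+\ep E^HK^*x_2,\qquad y_1=Ex_1+\ep G^*x_2 .$$
The first equation is solvable because $K^H=\Gamma^\dagger G^H$ maps into the range of $\Gamma$, while $K^*$ maps into the range of $\Gamma^*$ and $E^H\Gamma^*=\Gamma E^H$. The second then defines $y_1$.

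Thus the left side of (\ref{key}) is nonnegative everywhere if and only if $q$ is. By Lemma~\ref{fac}, applied to each, $\|\cT(W)\|_2\le1$ if and only if $W-W_o=RZR^*$ for a contraction $Z$, and we may take $Z=R^\dagger(W-W_o)(R^\dagger)^*$. Since $W_o$ is structured, this $Z$ is structured when $W$ is. Conversely, a structured $Z$ gives a structured $W$. \eproof

\section{Structured inverse least-squares problem}

Multiplication by the unitary matrix $M$ preserves both norms, and $\|AX-B\|_F=\|(MA)X-MB\|_F$. By (\ref{proto}), the solutions and optimal solutions for a Jordan or Lie algebra are therefore $M^{-1}$ times those for the structured matrices with data $(X,MB)$, and $\rho$ and $\sigma$ are the same. So for the rest of the paper
$$\bS=\{A\in\K^{n\times n}:A^*=\ep A\}.$$

Let $X,B\in\K^{n\times p}$ be arbitrary and let $r=\rank X$. Take an SVD $X=U\Sigma V^H$, with $U=[U_1\ U_2]$, $V=[V_1\ V_2]$, and $X=U_1\Sigma_1V_1^H$, where $\Sigma_1=\diag(s_1,\dots,s_r)$ is positive definite. Put $P:=I-XX^\dagger=U_2U_2^H$ and $D_{ij}:=1/(s_i^2+s_j^2)$, and define
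$$C:=U_1^*BV_1,\qquad E:=D\circ(C\Sigma_1+\ep\Sigma_1C^*),\qquad G:=U_2^*BV_1\Sigma_1^{-1}.$$
Then $E$ is structured and
\begin{equation}\label{lyap}
E\Sigma_1^2+\Sigma_1^2E=C\Sigma_1+\ep\Sigma_1C^*.
\end{equation}
With $\cT$ formed from this $E$ and $G$, set
$$F:=\widetilde U\,\cT(0)\,U^H=\widetilde U_1EU_1^H+P^*BX^\dagger+\ep(BX^\dagger)^*P\ \in\bS .$$

We first find all solutions.

\begin{theorem}\label{all}
We have
$$\rho^{\bS}(X,B)=\sqrt{\|E\Sigma_1-C\|_F^2+\|BV_2\|_F^2}.$$
The solutions of Problem-I are exactly the matrices $F+P^*ZP$ with $Z\in\bS$. Equivalently, they are the matrices $\widetilde U\,\cT(W)\,U^H$ with $W$ structured.
\end{theorem}

\pf Since $U^*FU=\cT(0)$ and $XV=U\Sigma$, the residual of $F$ is given by
\begin{equation}\label{res}
U^*(FX-B)V=\mat{E\Sigma_1-C&-U_1^*BV_2\\0&-U_2^*BV_2}.
\end{equation}
So $N:=(FX-B)X^H$ satisfies $U^*NU=\diag(E\Sigma_1^2-C\Sigma_1,\,0)$, and (\ref{lyap}) says that $N^*=-\ep N$. The real inner product $\langle Y,N\rangle:=\re\operatorname{Tr}(Y^HN)$ is unchanged when $*$ is applied to both arguments. Hence $\langle YX,FX-B\rangle=\langle Y,N\rangle=0$ for every $Y\in\bS$, and
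$$\|(F+Y)X-B\|_F^2=\|FX-B\|_F^2+\|YX\|_F^2 .$$
The value of $\rho^{\bS}(X,B)$ now follows from (\ref{res}), and $F+Y$ is a solution exactly when $YX=0$, that is, $Y=YP$. For $Y\in\bS$, applying $*$ turns this into $Y=P^*Y$, so it is equivalent to $Y=P^*YP$. Finally, the matrices $P^*ZP$ with $Z\in\bS$ are the matrices $\widetilde U_2WU_2^H$ with $W=U_2^*ZU_2$ structured. \eproof

We now single out the optimal solutions.

\begin{theorem}\label{opt}
With the notation above, the following hold.
\begin{enumerate}
\item {\bf Frobenius norm:} $\sigma^{\bS}(X,B)=\sqrt{\|E\|_F^2+2\|G\|_F^2}$, and $F$ is the only optimal solution.
\item {\bf Spectral norm:} $\sigma^{\bS}(X,B)=\mu:=\left\|\left[\begin{smallmatrix}E\\G\end{smallmatrix}\right]\right\|_2$. With $K$ and $R$ as in Theorem~\ref{dil}, the optimal solutions are exactly the matrices
\begin{equation}\label{Ao}
A_o=F-\ep\,\widetilde U_2KE^HK^*U_2^H+\mu\,\widetilde U_2RZR^*U_2^H,
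\end{equation}
where $Z$ is a structured contraction of order $n-r$.
\end{enumerate}
\end{theorem}

\pf By Theorem~\ref{all} we must minimize the norm of $\cT(W)$ over structured $W$. The first part follows from $\|\cT(W)\|_F^2=\|E\|_F^2+2\|G\|_F^2+\|W\|_F^2$. For the second, the first block column shows that $\|\cT(W)\|_2\ge\mu$. Theorem~\ref{dil} lists the structured $W$ with $\|\cT(W)\|_2\le\mu$, and the list contains $W_o$. \eproof

\begin{remark}\label{errata}\rm
To recover the notation of \cite{AA15}, put $K_0:=BX^\dagger U_1\Gamma^\dagger$, which is the matrix called $K$ there. Then $K=U_2^*K_0$, the second term of (\ref{Ao}) is $-P^*K_0\widetilde EK_0^*P$, and the third is the matrix $\phi(Z)$ of \cite{AA15}. Theorems~\ref{all} and~\ref{opt} are then Theorems 3.2 and 3.3 of that paper, with two corrections.

(a) The statements in \cite{AA15} have $\Sigma_1C+\ep C^*\Sigma_1$ in place of $C\Sigma_1+\ep\Sigma_1C^*$, although the entrywise computation there gives the latter. For $X=\diag(2,1)$, $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $B=AX$, the only symmetric solution is $A$, while the printed formula gives $\frac45A$.

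(b) In the skew-symmetric case, \cite{AA15} has $\mu^2I-\overline EE$ and $I+KK^H$ in place of $\mu^2I-E^HE=\mu^2I+\overline EE$ and $I-KK^H$. For $n=3$, $X=e_1$ and $B=e_2$, the skew-symmetric solutions are
$$\mat{0&-1&0\\1&0&-w\\0&w&0},\qquad w\in\K,$$
and have spectral norm $\sqrt{1+|w|^2}$. Only $w=0$ is optimal, whereas the printed formula allows $w\ne0$.
\end{remark}

\begin{remark}\rm
The last example also shows that there need not be infinitely many optimal solutions for the spectral norm, as is asserted in \cite{AA15}. Let $k=\rank R$. Diagonalizing $R$ unitarily shows that the matrices $RZR^*$ in (\ref{Ao}) correspond bijectively to the structured contractions of order $k$. So the optimal solution is unique if $\mu=0$, if $k=0$, or if $k=1$ and the structure is skew-symmetric. In all other cases there are infinitely many. Since $k\ge n-2r$, there are infinitely many whenever $\mu>0$ and $n\ge2r+2$.
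\end{remark}

For a pair of vectors the formulas become explicit. The following replaces \cite[Theorem 3.5]{AA15}, whose values of $\sigma^{\bS}$ need adjusting: in the Hermitian case they vanish for $b=x$.

\begin{corollary}
Let $x,b\in\K^n$ with $x\ne0$. Put $P=I-xx^H/\|x\|^2$,
$$e:=\frac{x^*b+\ep\, b^*x}{2\|x\|^2}\qquad\mbox{and}\qquad g:=\frac{P^*b}{\|x\|}.$$
Then $\rho^{\bS}(x,b)=|x^*b-\ep\,b^*x|/(2\|x\|)$, and the solutions are $F+P^*ZP$ with $Z\in\bS$, where
$$F=\big(e\,\widetilde xx^H+P^*bx^H+\ep\,\widetilde xb^*P\big)/\|x\|^2 .$$
The least Frobenius norm is $\sqrt{|e|^2+2\|g\|^2}$, attained only at $F$. The least spectral norm is $\sqrt{|e|^2+\|g\|^2}$, attained exactly at the matrices (\ref{Ao}) with $E=e$, $R=I-KK^H$, and $K=U_2^*g/\|g\|$ (or $K=0$ if $g=0$).
\end{corollary}

\pf Take $U_1=x/\|x\|$, $\Sigma_1=\|x\|$ and $V=1$ in Theorems~\ref{all} and~\ref{opt}. Then $E=e$, $G=U_2^*g$ and $\Gamma=\|G\|=\|g\|$. So $K$ is a unit vector or zero, and $I-KK^H$ is its own square root. \eproof

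\noindent{\bf Conclusion.} For the Jordan and Lie algebras of Section~2, Problem-I is solved by completing two squares. The first, in Theorem~\ref{all}, fixes every block of a solution except one. The second, the identity (\ref{key}), determines the values of that block which give the least spectral norm.

\end{document}
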